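# STRONG CONSISTENCY OF CROSS-VALIDATED DECREASING POLICY DENSITY ESTIMATORS: THE CRITICAL GROWTH EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi (1988) proved that orthonormal expansion density estimators with cross-validated decreasing multipliers are strongly consistent when the density has an expansion of fixed finite length. Here the expansion may be infinite, the orthonormal basis is arbitrary, and cross-validation searches over $m_n$ terms. Let $2<p\le\infty$, and let $\rho=(p-2)/(p-1)$, with $\rho=1$ for $p=\infty$. For $m_n=\lceil\exp(n^\beta)\rceil$, the $L_2$ and $A_2$ estimators are strongly consistent in integrated squared error, in every basis and for every density in $L^p$, if $0<\beta<\rho/3$. This fails if $\beta>\rho/3$. For $p=\infty$ it fails already for the uniform density and a rearrangement of the Walsh system. For $p=2$ no unbounded sequence $m_n$ works in every basis. The $L_1$ estimator, with $m_n\uparrow\infty$, is strongly consistent for all bases and all bounded densities if and only if $\sum m_n/n^2<\infty$.

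## 1. Introduction

### 1.1 A Review of Cross-validated Expansion Estimators

An orthonormal expansion estimator multiplies each empirical coefficient by a number, and the sequence of these numbers is its smoothing policy. Rossi (1988) chose the policy by cross-validation among all decreasing sequences, using three criteria called $L_1$, $L_2$, and $A_2$. His Theorem 4.5 and Corollary 4.6 show that the three estimators are strongly consistent when the density has a finite expansion, with the number of terms held fixed. In a nonparametric problem the number of terms must grow with the sample size $n$, and the question is how fast it may grow.

Later work treats particular systems or imposes bounds on the system. Hall (1987) studied cross-validation for classical orthogonal series. Beran and Dümbgen (1998) chose monotone multipliers by estimated risk in a sequence model with independent errors. Rigollet (2006) and Efromovich (2008) obtained oracle inequalities for blockwise shrinkage of the empirical Fourier transform.

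The closest result is due to Dalelane (2005). She cross-validated over kernels whose Fourier transforms are monotone and supported in $[-n,n]$, and proved an oracle inequality in expectation for bounded densities. Celisse (2014) and Arlot and Lerasle (2016) considered the choice of a single projection estimator. Arlot and Lerasle allow general systems, but assume a bounded density and $\sum_{r\le m}\phi_r^2\le n$ everywhere. On a probability space this forces $m\le n$.

### 1.2 A Preview of the Paper

Section 2 defines the estimators and bounds the cross-validatory statistics. Section 3 gives an oracle inequality with leading constant one for bounded densities, with no condition on the system or on the number of terms. The main consistency theorem, Theorem 3.2, follows from it. For densities in $L^p$, $p>2$, and $m_n\uparrow\infty$, it gives strong consistency in every basis when

$$\sum_n(\log m_n)^3/n^{1+\rho}<\infty .$$

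Section 4 shows that the powers of $\log m_n$ and $n$ in this condition cannot be improved. A logarithmic gap remains between the two results, and in particular the boundary case $\beta=\rho/3$ is not decided. Section 5 gives the exact condition for the $L_1$ estimator and bounded densities.

The dyadic treatment of monotone multipliers in Section 2 is related to Dalelane's. The averaging over permutations goes back to Hoeffding (1963), and the reverse martingale property to Berk (1966). Sources for the counterexample are given in Section 4.

## 2. Decreasing Multiplier Policies

Let $\nu$ be a probability measure, and let $\phi_0\equiv1,\phi_1,\phi_2,\ldots$ be real orthonormal functions in $L^2(\nu)$, whose norm is written $\|\cdot\|$. Such a system is called a basis if it is complete. Let $X_1,X_2,\ldots$ be i.i.d. with density $f\in L^2(\nu)$, and set $\gamma_r:=E\phi_r(X_1)$. An estimator $\hat f_n$ is called strongly consistent if $\|\hat f_n-f\|\to0$ with probability one. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

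### 2.1 The $L_1$, $L_2$, and $A_2$ Estimators

For a sample of size $n\ge2$ set

$$\bar\phi_r:=\frac1n\sum_i\phi_r(X_i),\qquad S_r:=\frac1{n(n-1)}\sum_{i\ne j}\phi_r(X_i)\phi_r(X_j),$$

$$G_r:=\frac1n\sum_i\Big(\frac1{n-1}\sum_{j\ne i}\phi_r(X_j)\Big)^2 .$$

The class of decreasing policies of length $m$ is $\mathcal D_m:=\{a:1\ge a_1\ge\cdots\ge a_m\ge0\}$. Appending zeros makes $\mathcal D_k$ a subset of $\mathcal D_m$ for $k\le m$. A policy $a$ determines the estimate $f_a:=1+\sum a_r\bar\phi_r\phi_r$. Here and below, unmarked sums run over $1\le r\le m$.

The $L_2$ and $A_2$ estimators are $f_{\hat a}$, where $\hat a$ minimizes over $\mathcal D_m$, respectively,

$$\mathcal L(a):=\sum a_r^2G_r-2\sum a_rS_r\qquad\text{or}\qquad\mathcal A(a):=\sum a_r^2\bar\phi_r^2-2\sum a_rS_r .$$

Either estimator is denoted by $\hat f_{n,m}$. The $L_1$ estimator is

$$\hat f^{(1)}_{n,m}:=1+\sum_{r=1}^{\hat k}\bar\phi_r\phi_r ,$$

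where $\hat k$ is the smallest maximizer of $\sum_{r=1}^kS_r$ over $0\le k\le m$.

These are the estimators of Rossi's Section 4.4. As there, they are not constrained to be nonnegative.

### 2.2 The Cross-validatory Statistics

Set $e_r:=\bar\phi_r-\gamma_r$, and define $U_r$ in the same way as $S_r$ with $\phi_r-\gamma_r$ in place of $\phi_r$. Direct expansion gives

$$S_r=\gamma_r^2+2\gamma_re_r+U_r,\qquad G_r-\bar\phi_r^2=\frac{\bar\phi_r^2-S_r}{n-1}=\frac{e_r^2-U_r}{n-1}\ge0. \tag{2.2.1}$$

Both criteria are therefore convex, and strictly convex in each coordinate with $\bar\phi_r\ne0$. Hence each determines a unique estimate.

Call random variables $\xi_1,\ldots,\xi_m$ a Bessel sequence if $E(\sum u_r\xi_r)^2\le\sum u_r^2$ for all real $u_r$. For such a sequence the Rademacher–Menshov inequality holds:

$$E\max_{k\le m}\Big(\sum_{r\le k}u_r\xi_r\Big)^2\le C\log^2(2m)\sum u_r^2 . \tag{2.2.2}$$

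Indeed, each initial segment is a disjoint union of $O(\log 2m)$ dyadic intervals, and each index lies in $O(\log 2m)$ dyadic intervals. Applying the Cauchy–Schwarz inequality and summing over all dyadic intervals gives (2.2.2).

**LEMMA 2.1**

Let $\xi_1,\ldots,\xi_m$ be a Bessel sequence, $u\in\mathbb R^m$, and $\tau>0$. With the supremum taken over all monotone $b\in[0,1]^m$,

$$E\sup_b\frac{(\sum b_ru_r\xi_r)^2}{\tau+\sum b_r^2u_r^2}\le C\log^2(2m)\,\log\Big(2+\frac{\sum u_r^2}{\tau}\Big).$$

**PROOF**

By reversing the indices, it suffices to treat decreasing $b$. Set $T_r:=\sum_{s\le r}u_s^2$ and

$$I_0:=\{r:T_r\le\tau\},\qquad I_j:=\{r:2^{j-1}\tau<T_r\le2^j\tau\}\quad(j\ge1).$$

At most $C\log(2+T_m/\tau)$ of these intervals are nonempty, and only those are considered. Let $r_j:=\min I_j$, and let $Y_j$ be the largest absolute partial sum of the $u_r\xi_r$ within $I_j$. By (2.2.2), $EY_j^2\le C2^j\tau\log^2(2m)$.

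Summation by parts and the Cauchy–Schwarz inequality give

$$\Big(\sum b_ru_r\xi_r\Big)^2\le\Big(\sum_jb_{r_j}Y_j\Big)^2\le\Big(\sum_jb_{r_j}^22^j\tau\Big)\sum_j\frac{Y_j^2}{2^j\tau}.$$

For each $k$, $\sum_{j\ge1,\,r_j\le k}2^j\tau\le4T_k$. Since $(b_r^2)$ is a nonnegative combination of the sequences $1\{r\le k\}$, it follows that

$$\sum_jb_{r_j}^22^j\tau\le\tau+4\sum b_r^2u_r^2 .$$

Taking the supremum and then the expectation completes the proof. ∎

The next lemma bounds the statistics $U_r$ in terms of the observed errors $e_r$. This is what removes the need for any bound on the functions $\phi_r$.

**LEMMA 2.2**

Suppose $f\le M$, and let $N\ge2$ be even. There are random variables $\Lambda_n\ge2M/N$, for $N\le n\le2N$, such that

$$E\Lambda_n\le\frac{CM\log^3(Nm)}N,\qquad P\Big(\max_{N\le n\le2N}\Lambda_n>t\Big)\le\frac{CM\log^3(Nm)}{Nt}\quad(t>0). \tag{2.2.3}$$

Moreover, at sample size $n$ and simultaneously for all monotone $b\in[0,1]^m$,

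$$\Big|\sum b_r\gamma_re_r\Big|\le\Lambda_n+\Big(\Lambda_n\sum b_r^2\gamma_r^2\Big)^{1/2}, \tag{2.2.4}$$

$$\Big|\sum b_rU_r\Big|\le4\Lambda_n+2\Big(\Lambda_n\sum b_r^2e_r^2\Big)^{1/2}. \tag{2.2.5}$$

**PROOF**

Set $h:=N/2$ and $\tau:=M/h$. Let $e_r'$ and $e_r''$ be the averages of $\phi_r(X_i)-\gamma_r$ over $i\le h$ and over $h<i\le N$, respectively. Since $f\le M$, the variables $e_r''/\sqrt\tau$ form a Bessel sequence, and they are independent of $e'$. Define

$$W:=\sup_b\frac{(\sum b_r\gamma_re_r'')^2}{\tau+\sum b_r^2\gamma_r^2}+\sup_b\frac{(\sum b_re_r'e_r'')^2}{\tau+\sum b_r^2(e_r')^2}.$$

Now $\sum\gamma_r^2\le M=h\tau$ and $E\sum(e_r')^2\le m\tau$. Apply Lemma 2.1 to each term, conditioning on $e'$ and using Jensen's inequality for the second. This gives $EW\le C\tau\log^3(Nm)$.

Let $\operatorname{Av}_n$ denote averaging over all permutations of $X_1,\ldots,X_n$, and set $\Lambda_n:=\tau+\operatorname{Av}_nW$. This averaging is conditional expectation given the $\sigma$-field of events invariant under those permutations. These $\sigma$-fields decrease with $n$, so $\Lambda_n$ is a nonnegative reverse martingale. Doob's maximal inequality gives (2.2.3).

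Since $\operatorname{Av}_ne_r''=e_r$, the definition of $W$ gives

$$\Big|\sum b_r\gamma_re_r\Big|\le\Lambda_n^{1/2}\Big(\tau+\sum b_r^2\gamma_r^2\Big)^{1/2},$$

and (2.2.4) follows.

For (2.2.5), note that

$$\operatorname{Av}_n(e_r'e_r'')=U_r,\qquad\operatorname{Av}_n(e_r')^2=\frac nh\,e_r^2-\Big(\frac nh-1\Big)U_r .$$

Set $Q(b):=\tau+\sum b_r^2\operatorname{Av}_n(e_r')^2$. The first identity and the Cauchy–Schwarz inequality for $\operatorname{Av}_n$ give

$$\Big|\sum b_rU_r\Big|\le(\Lambda_nQ(b))^{1/2}.$$

The same bound applies to the monotone sequence $b^2$, and $Q(b^2)\le Q(b)$. Since $2\le n/h\le4$, the second identity yields

$$Q(b)\le\Lambda_n+4\sum b_r^2e_r^2+3(\Lambda_nQ(b))^{1/2}.$$

Hence $Q(b)^{1/2}\le4\Lambda_n^{1/2}+2(\sum b_r^2e_r^2)^{1/2}$, which proves (2.2.5). ∎

## 3. Consistency of the $L_2$ and $A_2$ Estimators

### 3.1 A Comparison with the Best Decreasing Policy

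For either estimator, define the excess error

$$\Delta_{n,m}:=\|\hat f_{n,m}-f\|-\min_{a\in\mathcal D_m}\|f_a-f\| .$$

The minimizing policy may depend on both the data and the unknown density.

**THEOREM 3.1**

Suppose $f\le M$. For every orthonormal system, every $m\ge1$, every even $N\ge2$, and every $t>0$,

$$P\Big(\max_{N\le n\le2N}\ \max_{k\le m}\Delta_{n,k}>t\Big)\le\frac{CM\log^3(Nm)}{Nt^2}.$$

Also $E\Delta_{n,m}^2\le CM\log^3(nm)/n$ for all $n\ge2$.

**PROOF**

By Lemma 2.2, it suffices to show that $\Delta_{n,k}\le C\Lambda^{1/2}$ for $N\le n\le 2N$ and $k\le m$, where $\Lambda:=\Lambda_n$. For $a\in\mathcal D_m$ write

$$R=R(a):=\|f_a-f\|,\qquad B:=\sum(1-a_r)^2\gamma_r^2,\qquad V:=\sum a_r^2e_r^2 .$$

By Bessel's inequality,

$$R^2\ge B+V-2\sum a_r(1-a_r)\gamma_re_r .$$

Now $a(1-a)=(1-a)-(1-a)^2$ is a difference of monotone sequences. Two applications of (2.2.4) give

$$B+V\le R^2+4(\Lambda B)^{1/2}+4\Lambda\le R^2+B/2+12\Lambda ,$$

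and therefore

$$B+V\le2R^2+24\Lambda. \tag{3.1.1}$$

By (2.2.1), $S_r-\gamma_r\bar\phi_r=\gamma_re_r+U_r$. Thus, for a random variable $\kappa$ not depending on $a$,

$$\mathcal A(a)-R^2-\kappa=2\sum(1-a_r)\gamma_re_r-2\sum a_rU_r .$$

Also $\mathcal L(a)-\mathcal A(a)=(V-\sum a_r^2U_r)/(n-1)\ge0$. Lemma 2.2 and (3.1.1) now give, for all $a\in\mathcal D_m$,

$$|\mathcal A(a)-R^2-\kappa|\le C(\Lambda^{1/2}R+\Lambda),\qquad\mathcal L(a)-\mathcal A(a)\le C\big(R^2/n+\Lambda^{1/2}R+\Lambda\big).$$

Let $a^*$ minimize $R$ over $\mathcal D_k$, and let $\hat a$ minimize either criterion over $\mathcal D_k$. Write $R^*:=R(a^*)$ and $\hat R:=R(\hat a)$. Since $R^*\le R(0)\le M^{1/2}$ and $\Lambda\ge M/n$, it follows that $(R^*)^2/n\le\Lambda^{1/2}R^*$. For both criteria $\mathcal A(\hat a)\le\mathcal L(a^*)$. Hence

$$\hat R^2-(R^*)^2\le C\Lambda^{1/2}(\hat R+R^*)+C\Lambda ,$$

which implies $\hat R-R^*\le C\Lambda^{1/2}$. ∎

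For example, let $f$ be bounded and let $m_n$ grow at most polynomially. The Borel–Cantelli lemma along $N=2^j$ gives, for each $\delta>0$,

$$\Delta_{n,m_n}=o\big(n^{-1/2}(\log n)^{2+\delta}\big)\quad\text{with probability one.}$$

### 3.2 Strong Consistency

For $2\le p<\infty$ set $\rho:=(p-2)/(p-1)$, and for $p=\infty$ set $\rho:=1$.

**THEOREM 3.2**

Let $2<p\le\infty$, and let $m_n$ be a nondecreasing sequence of positive integers. Suppose $f\in L^p(\nu)$ lies in the closed span in $L^2(\nu)$ of the $\phi_r$ with $r\le\sup_nm_n$. If

$$\sum_n\frac{(\log m_n)^3}{n^{1+\rho}}<\infty, \tag{3.2.1}$$

then the $L_2$ and $A_2$ estimators $\hat f_{n,m_n}$ are strongly consistent. If only $(\log m_n)^3=o(n^\rho)$ is assumed, then $\|\hat f_{n,m_n}-f\|\to0$ in probability.

Note that the condition on the span is automatic when the system is a basis and $m_n\to\infty$.

**PROOF**

Fix a finite $k\le\sup m_n$. By the Strong Law of Large Numbers, the policy $1\{r\le k\}$ has squared error converging to $\sum_{r>k}\gamma_r^2$. Hence $\min_{a\in\mathcal D_{m_n}}\|f_a-f\|\to0$ with probability one, and it remains to show that $\Delta_{n,m_n}\to0$.

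For even $N$, set $M_N:=N^{1/(p-1)}$ if $p<\infty$, and $M_N:=\|f\|_\infty$ otherwise. In both cases $M_N/N=O(N^{-\rho})$. Let $E_N$ be the event that $f(X_i)\le M_N$ for all $i\le2N$.

For $p=\infty$ this event has probability one. For $p<\infty$,

$$P(E_N^c)\le2N\,P\big(f(X_1)^{p-1}>N\big),\qquad Ef(X_1)^{p-1}=\int f^p\,d\nu<\infty .$$

Thus $P(E_N^c)$ tends to zero and is summable along $N=2^j$.

Conditionally on $E_N$, the first $2N$ observations are i.i.d. with density

$$g_N:=\frac{f\,1\{f\le M_N\}}{P(f(X_1)\le M_N)}.$$

For large $N$, $g_N\le2M_N$, and $\|g_N-f\|\to0$. Replacing $f$ by $g_N$ changes the excess error by at most $2\|g_N-f\|$. Theorem 3.1 does not require the density to lie in the span of the system, so it applies to $g_N$. For fixed $t>0$, all large $N$, and all $m$, it gives

$$P\Big(\max_{N\le n\le2N}\max_{k\le m}\Delta_{n,k}>2t\Big)\le P(E_N^c)+\frac{CM_N\log^3(Nm)}{Nt^2}.$$

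Take $m=m_{2N}$. By (3.2.1) and the monotonicity of $m_n$, the right side is summable along $N=2^j$. The Borel–Cantelli lemma proves the first assertion. Taking $N=2\lfloor n/2\rfloor$ and $m=m_n$ proves the second. ∎

## 4. Inconsistency with Too Many Terms

In this section $\nu$ is Lebesgue measure on $[0,1)$. The Walsh functions are the finite products of the Rademacher functions. They form a basis and satisfy $w(x)w(y)=w(x\oplus y)$, where $\oplus$ is addition of binary digits modulo 2. Set

$$H(m):=\frac{(\log m)^3}{(\log\log m)^2}\quad\text{for }m\ge16,\qquad H(m):=0\quad\text{otherwise.}$$

### 4.1 Blocks That Mislead Cross-validation

**LEMMA 4.1**

For all large $m$ there are distinct nonconstant Walsh functions $w_1,\ldots,w_d$, with $d\le\sqrt m$, such that

$$\max_{a\in\mathcal D_d}\sum_{r=1}^d\big(a_rw_r(\omega)-2a_r^2\big)\ge cH(m)$$

for all $\omega$ in a set of measure at least $1/32$.

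The proof is given in the Appendix. It rests on large partial sums of rearranged Walsh functions.

Bochkarev obtained maximal partial sums exceeding the $L^2$ norm by a factor of order $\sqrt{\log m}$ on a set of fixed measure; see Lewko (2026, Section 4). Karagulyan (2020) and Lewko (2026) obtained the order $\log m$ for the $L^2$ norm of the maximal operator, for rearranged trigonometric and Walsh systems respectively. Here both equal coefficients and a set of fixed measure are needed. Equal coefficients also appear in a question of Kashin, recorded in Karagulyan's Remark 1.4.

The ordering of frequencies by direction is suggested by Karagulyan's use of an example of Demeter. Sums over lines in a finite plane are familiar from the bent functions of Dillon (1974).

The next lemma turns Lemma 4.1 into a statement about a single pair of observations.

**LEMMA 4.2**

Let $m$ be large and $n\ge2$, and suppose one of the following holds.

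(i) $f\equiv M=1$ and $m\ge16n^4$.

(ii) $f=M$ on an interval $I$ of length $1/(nM)$.

Then there is an ordered block of at most $m/2$ orthonormal functions with integral zero having the following property. With probability at least $c_0:=1/512$, some decreasing policy $a$ on the block satisfies $\mathcal L(a)\le-cMH(m)/n$.

In case (i) the block consists of Walsh functions and can avoid any prescribed finite set of binary digits. In case (ii) it is supported in $I$.

**PROOF**

(i) Let $K$ be the power of two with $n^2\le K<2n^2$. Choose $\log_2K$ binary digits not used by $w_1,\ldots,w_d$, and call their values at a point its label. Let $\lambda_1,\ldots,\lambda_K$ be all the Walsh functions of these digits. Then $\sum_s\lambda_s(x)\lambda_s(y)$ equals $K$ if $x$ and $y$ have the same label, and equals zero otherwise.

The block consists of the products $w_r\lambda_s$, ordered first by $r$. Its length is $Kd\le m/2$. The digits may be renumbered to avoid any finite set.

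The probability that exactly one pair $X_i,X_j$ shares a label is

$$\binom n2\frac1K\prod_{l=1}^{n-2}\Big(1-\frac lK\Big)\ge\frac1{16}.$$

Given such labels, the digits of $\omega:=X_i\oplus X_j$ used by the $w_r$ are uniform. Furthermore,

$$\sum_sS_{r,s}=\frac{2Kw_r(\omega)}{n(n-1)},\qquad\sum_s\bar\phi_{r,s}^2=\frac{K(n+2w_r(\omega))}{n^2},$$

so that $\sum_sG_{r,s}\le2K/(n-1)$ by (2.2.1).

With conditional probability at least $1/32$, Lemma 4.1 supplies a policy $a$. Giving $w_r\lambda_s$ the multiplier $a_r/n$ yields

$$-\mathcal L\ge\frac{4K}{n^2(n-1)}\sum_{r=1}^d\big(a_rw_r(\omega)-2a_r^2\big)\ge\frac{cH(m)}n .$$

(ii) Let $T$ map $I$ affinely onto $[0,1)$, and take the block $(nM)^{1/2}(w_r\circ T)1_I$, $r\le d$. With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly two observations $X_i,X_j$ fall in $I$. Given this event, $\omega:=TX_i\oplus TX_j$ is uniform, and

$$S_r=\frac{2Mw_r(\omega)}{n-1},\qquad G_r\le\frac{4nM}{(n-1)^2}\le\frac{8M}{n-1}.$$

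Hence

$$-\mathcal L(a)\ge\frac{4M}{n-1}\sum_{r=1}^d\big(a_rw_r(\omega)-2a_r^2\big),$$

and Lemma 4.1 applies again. ∎

**LEMMA 4.3**

For both the $L_2$ and $A_2$ estimators and every $a\in\mathcal D_m$,

$$\|\hat f_{n,m}-1\|^2\ge-\mathcal L(a)/2 .$$

**PROOF**

Write the criterion as $\mathcal C(a)=\sum a_r^2g_r-2\sum a_rS_r$, where $g_r$ is $G_r$ or $\bar\phi_r^2$. Since $g_r\ge\max(S_r,0)$, replacing $a_r$ by $\min(a_r,1)$ does not increase $\mathcal C$. Thus $\hat a$ minimizes $\mathcal C$ among all nonnegative decreasing sequences.

These sequences include $(1+t)\hat a$ and $\hat a+t\hat a^2$ for $|t|\le1/2$. Differentiating at $t=0$ gives

$$\sum\hat a_rS_r=\sum\hat a_r^2g_r,\qquad\sum\hat a_r^2S_r=\sum\hat a_r^3g_r\ge0 .$$

Therefore, by (2.2.1),

$$-\mathcal L(a)\le-\mathcal C(\hat a)=\sum\hat a_r^2g_r\le\sum\hat a_r^2\,\frac{n\bar\phi_r^2-S_r}{n-1}\le2\sum\hat a_r^2\bar\phi_r^2=2\|\hat f_{n,m}-1\|^2 .\qquad∎$$

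When $f\equiv1$, the zero policy has error zero. Lemmas 4.2(i) and 4.3 then give a rearranged Walsh system with $P(\Delta_{n,m}^2\ge cH(m)/n)\ge c_0$. Thus for large $m\ge16n^4$, the order $\log^3(nm)/n$ in Theorem 3.1 is optimal up to the factor $(\log\log m)^2$.

### 4.2 The Critical Exponent

**THEOREM 4.4**

Let $2\le p\le\infty$, and suppose

$$\limsup_{n\to\infty}H(m_n)/n^\rho=\infty .$$

Then there are a basis of $L^2[0,1)$ and a density $f\in L^p$ such that, for both the $L_2$ and $A_2$ estimators,

$$\limsup_{n\to\infty}\|\hat f_{n,m_n}-f\|=\infty\quad\text{with probability one.}$$

For $p=\infty$ one may take $f\equiv1$ and a rearrangement of the Walsh system.

**PROOF**

After $\phi_0$, the basis will consist of successive blocks, each followed by one reserved position. Let $\ell_k$ be the number of nonconstant functions preceding block $k$. It depends only on the earlier blocks.

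Choose inductively an increasing sequence $n_k\ge2^{k+1}$ such that $m_{n_k}$ is large enough for Lemma 4.2 and

$$m_{n_k}\ge2\ell_k,\qquad2^{-k}H(m_{n_k})/n_k^\rho\ge k(1+\ell_k^2). \tag{4.2.1}$$

Block $k$ is supplied by Lemma 4.2 with $n=n_k$ and $m=m_{n_k}$, as follows.

For $p=\infty$, take $f\equiv1$ and $M_k:=1$. The hypothesis allows the further requirement $m_{n_k}\ge16n_k^4$. Use case (i), with disjoint sets of digits for different blocks and infinitely many digits left unused. The remaining nonconstant Walsh functions fill the reserved positions.

For $p<\infty$, set $M_k:=(2^{-k}n_k)^{1/(p-1)}\ge1$. Use case (ii) on disjoint intervals $I_k$ of length $1/(n_kM_k)$. Let $f=M_k$ on $I_k$, and elsewhere let $f$ equal the constant in $(0,1]$ that makes it a density. Then

$$\int f^p\le1+\sum_kM_k^{p-1}/n_k=2 .$$

The orthogonal complement of $\phi_0$ and the blocks is infinite dimensional. An orthonormal basis of it fills the reserved positions.

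In both cases $\|f\|\le2$ and $M_k/n_k\ge2^{-k}n_k^{-\rho}$. Also, block $k$ lies among the first $m_{n_k}$ nonconstant functions.

Now take $n=n_k$. Extend the policy of Lemma 4.2 to the preceding $\ell_k$ indices by repeating its first value. With $Y_r:=n^{-1}\sum_i|\phi_r(X_i)|$, those indices add to $\mathcal L$ at most

$$\sum_{r=1}^{\ell_k}(G_r+2|S_r|)\le8\Big(\sum_{r=1}^{\ell_k}Y_r\Big)^2 .$$

Since $EY_r\le\|f\|\le2$, Markov's inequality bounds this by $C\ell_k^2$ outside an event of probability at most $c_0/2$. By Lemma 4.3 and (4.2.1), with probability at least $c_0/2$,

$$\|\hat f_{n_k,m_{n_k}}-1\|^2\ge ck(1+\ell_k^2)-C\ell_k^2 .$$

The right side tends to infinity, and with probability at least $c_0/2$ infinitely many of these events occur. Thus the event $\{\limsup\|\hat f_{n,m_n}-f\|=\infty\}$ has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage zero-one law. ∎

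**COROLLARY 4.5**

(i) Let $2<p\le\infty$ and $m_n=\lceil\exp(n^\beta)\rceil$. If $0<\beta<\rho/3$, the $L_2$ and $A_2$ estimators are strongly consistent in every basis for every density in $L^p$. If $\beta>\rho/3$, they fail to be so for some basis and some density in $L^p$.

(ii) For every unbounded sequence $m_n$, there are a basis and a square integrable density for which neither estimator is strongly consistent.

**PROOF**

Part (i) follows from Theorems 3.2 and 4.4. Part (ii) is Theorem 4.4 with $p=2$. ∎

## 5. A Comparison with the $L_1$ Estimator

Rossi's Theorem 4.2 shows that the three policies have the same nonzero terms and that the $L_1$ policy shrinks least. The next theorem shows how much the shrinkage matters. For bounded densities, the $L_2$ and $A_2$ estimators may search over $\exp(n^\beta)$ terms for any $\beta<1/3$, whereas $n/\log n$ terms can be too many for the $L_1$ estimator.

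**THEOREM 5.1**

Let $m_n$ be nondecreasing with $m_n\to\infty$. The estimator $\hat f^{(1)}_{n,m_n}$ is strongly consistent for every basis and every bounded density if and only if $\sum_nm_n/n^2<\infty$.

**PROOF**

*Sufficiency.* Let $f\le M$. The squared error is at most

$$\sum_{r=1}^{m_n}e_r^2+\sum_{r>\hat k}\gamma_r^2 .$$

With probability one, $S_r\to\gamma_r^2$ for every $r$. Hence $\gamma_k\ne0$ implies $\hat k\ge k$ eventually, and the second sum tends to zero.

For fixed $m$, $\sum_{r=1}^me_r^2$ is a reverse submartingale in $n$ with mean at most $Mm/n$. By Doob's inequality, the first sum exceeds $t$ for some $n\in[N,2N]$ with probability at most $Mm_{2N}/(Nt)$. This is summable along $N=2^j$.

*Necessity.* Suppose the series diverges. Set $\mu_0:=0$, and for $k\ge1$ set $\mu_k:=\min(m_{2^k},2^k)$ and $d_k:=\mu_k-\mu_{k-1}$. Then

$$2\sum_kd_k2^{-k}=\sum_k\mu_k2^{-k}=\infty .$$

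With $\mathcal K:=\{k:d_k\ge3\}$, it follows that $\sum_{k\in\mathcal K}(d_k-2)2^{-k}=\infty$.

For each $k\in\mathcal K$ choose $d_k-2$ intervals of length $4^{-k-1}$ in $[0,1/2)$, called the intervals of stage $k$. The total length over all stages is at most $1/4$, so all the intervals can be taken disjoint. Define the basis as follows.

- For $k\in\mathcal K$, the indices $\mu_{k-1}<r\le\mu_k-2$ carry the functions equal to $\pm2^{k+1}$ on the two halves of a stage $k$ interval and to zero elsewhere.
- For $k\in\mathcal K$, $\phi_{\mu_k}$ is $\sqrt2\,1_{[1/2,1)}$ times the Rademacher function of the $(k+1)$st binary digit.
- The infinitely many remaining indices complete the basis.

Set

$$f:=1+\sum_{k\in\mathcal K}\frac{\phi_{\mu_k}}{3k^2}.$$

Then $0\le f\le2$, and $f=1$ on $[0,1/2)$.

For real $u_r$, $\sum u_rU_r$ is a degenerate U-statistic. Its kernel is the double centering of $\sum u_r\phi_r(x)\phi_r(y)$, and centering does not increase second moments. Hence

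$$E\Big(\sum u_rU_r\Big)^2\le\frac{8}{n(n-1)}\sum u_r^2,\qquad E\Big(\sum u_re_r\Big)^2\le\frac2n\sum u_r^2 .$$

At $n=2^k$, (2.2.1) and (2.2.2) therefore give

$$E\max_{j\le\mu_k}\Big(\sum_{r=1}^j(S_r-\gamma_r^2)\Big)^2\le Ck^22^{-k}.$$

By the Borel–Cantelli lemma, for all large $k\in\mathcal K$ these partial sums are smaller in absolute value than $\gamma_{\mu_k}^2/3=1/(27k^4)$. Then $\sum_{r=1}^{\mu_k}S_r$ exceeds every earlier partial sum, so $\hat k\ge\mu_k$.

Now consider the events that some $X_i$ with $2^{k-1}<i\le2^k$ falls in a stage $k$ interval. They are independent and have probabilities at least $c(d_k-2)2^{-k}$, so infinitely many occur. On the other hand, the probability that some stage $k$ interval contains two of the first $2^k$ observations is at most $2^{-k}$, which is summable.

Thus, with probability one, there are infinitely many $k\in\mathcal K$ for which $\hat k\ge\mu_k$ and some stage $k$ interval contains exactly one observation. The corresponding term has $|\bar\phi_r|=2$ and $\gamma_r=0$. Hence $\|\hat f^{(1)}_{n,m_n}-f\|\ge2$ infinitely often. ∎

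## Appendix: The Proof of Lemma 4.1

Let $q$ be the largest power of two not exceeding $\log m/(12\log\log m)$, and let $J$ be the largest even integer with $4^J\le m^{1/6}$. For large $m$,

$$q\ge64,\qquad q^{2q}\le m^{1/6},\qquad Jq^2\ge cH(m).$$

**The functions.** Use disjoint groups of binary digits of $\omega$ to form independent uniform variables

$$x_u,y_u\in\mathbb F_q\quad(1\le u\le q),\qquad\eta,\ \sigma_j,\ \alpha_j,\ \beta_j\in\{-1,1\}\quad(1\le j\le J).$$

Here the field $\mathbb F_q$ is identified additively with strings of $\log_2q$ digits. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For $\theta\in\mathbb F_q^q$ and $b\in(\mathbb F_q\setminus\{0\})^q$, set

$$g_{\theta,b}:=\prod_{u=1}^q\chi\big(b_u(x_u+\theta_uy_u)\big).$$

These are distinct Walsh functions, since $(b_u,b_u\theta_u)$ determines $(b_u,\theta_u)$.

Order $\mathbb F_q$ in any way, and order $\mathbb F_q^q$ lexicographically. Let $\psi$ take the values $1,\mathrm i,-1,-\mathrm i$ on the four successive quarters of $\mathbb F_q$, where $\mathrm i^2=-1$. Set

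$$\Psi(\theta):=\prod_u\psi(\theta_u),\qquad\epsilon_j(\theta):=\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^{\,j}\,\Psi(\theta)\big)\in\{-1,1\}.$$

Let $\pi_{j,s}$, $1\le s\le4^j$, be the monomials in the expansion of

$$P_j:=\prod_{l=1}^j(1+\alpha_l+\beta_l+\eta\alpha_l\beta_l).$$

The required list consists of the functions

$$w_{j,\theta,b,s}:=\sigma_j\,\eta^{(1-\epsilon_j(\theta))/2}\,g_{\theta,b}\,\pi_{j,s},$$

ordered first by $j$, then by $\theta$, and then arbitrarily.

These Walsh functions are nonconstant and distinct. Indeed, the $\sigma$ factor determines $j$, the $(x,y)$ factor determines $(\theta,b)$, and the $(\alpha,\beta)$ factor determines $s$. The functions with a given $j$ are said to form level $j$. There are at most $4^jq^{2q}$ of them, so $d\le2m^{1/3}\le\sqrt m$.

**The partial sums.** Condition on the event that $\eta=-1$ and $y_u\ne0$ for all $u$. Its probability is $\frac12(1-1/q)^q\ge1/8$. On this event $P_j=\pm2^j$, and the variables $z_u:=x_u/y_u$ are independent and uniform. Summing over $b$ and $s$ gives

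$$\sum_{b,s}w_{j,\theta,b,s}=\sigma_jP_j\,q^q\,\epsilon_j(\theta)\,\mu(\theta),\qquad\mu(\theta):=\prod_u\Big(1\{\theta_u=z_u\}-\frac1q\Big). \tag{A.1}$$

Since $\psi$ sums to zero over $\mathbb F_q$, it follows that $\sum_\theta\Psi(\theta)\mu(\theta)=\Psi(z)$. Hence the sum over all of level $j$ is $\pm2^jq^q$.

Next, group the $\theta<z$ according to the first coordinate at which they differ from $z$. This gives

$$F:=\sum_{\theta<z}\Psi(\theta)\mu(\theta)=-\Psi(z)\sum_{u=1}^q\Big(1-\frac1q\Big)^{u-1}h(z_u),\qquad h(t):=\frac{\overline{\psi(t)}}q\sum_{t'<t}\psi(t').$$

The imaginary part of $h$ is $-1/4$ on the two middle quarters of $\mathbb F_q$, and zero on the other two. With conditional probability at least $1/2$, at least $q/2$ of the $z_u$ lie in the middle quarters. Since $(1-1/q)^{q-1}>1/3$, in that case $|F|\ge q/24$.

Either the real or the imaginary part of $(1+\mathrm i)F$ has absolute value at least $|F|$. Thus for all $j$ of one parity,

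$$\big|\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^{\,j}F\big)\big|\ge q/24 .$$

By (A.1), the functions of level $j$ with $\theta<z$ sum to

$$\sigma_jP_j\,q^q\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^{\,j}F\big).$$

The signs $\sigma_j$ are independent of all the other variables. So with further conditional probability at least $1/2$, this sum is at least $2^jq^{q+1}/24$ for all $j$ in a set $\mathcal J$ of size at least $J/4$. The three conditions imposed hold together with probability at least $1/32$.

For $j\in\mathcal J$, let $k_j$ be the position in the full list of the last function of level $j$ with $\theta<z$. The earlier levels contribute at most $2^jq^q$ in absolute value. Therefore

$$\sum_{r=1}^{k_j}w_r(\omega)\ge2^jq^q\Big(\frac q{24}-1\Big)\ge\frac{2^jq^{q+1}}{48}. \tag{A.2}$$

**The policy.** Set $t:=q^{1-q}/3072$ and

$$a_r:=t\sum_{j\in\mathcal J}2^{-j}\,1\{r\le k_j\}.$$

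Then $a\in\mathcal D_d$, and $a_r\le2^{1-j}t$ on level $j$. Hence $\sum_ra_r^2\le4t^2Jq^{2q}$. By (A.2), $\sum_ra_rw_r(\omega)\ge tJq^{q+1}/192$. Combining these bounds,

$$\sum_{r=1}^d\big(a_rw_r(\omega)-2a_r^2\big)\ge\frac{tJq^{q+1}}{192}-8t^2Jq^{2q}=\frac{8Jq^2}{3072^2}\ge cH(m).\qquad∎$$
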